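# Approximate universality at the onset of oscillation in a feedback-evolving game with rare late returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the feedback-evolving game of Yan, Chen, Qiu and Szolnoki, cooperators reinvest a portion of their harvest in a common pool, and the whole investment matures after one delay. The reported outcomes are a stationary state or, beyond a critical delay $\tau_c$, a periodic oscillation. We ask how much of this picture survives when maturation times follow a probability distribution. If there is no coexistence equilibrium, then apart from two borderline values of the fine the outcome is the same for every distribution. If there is one, we construct distributions for which the game, on an attracting invariant manifold, approximates any prescribed smooth flow on any closed manifold, up to a change of time and additional angle variables. The game parameters stay fixed, and all but an arbitrarily small share of the investment matures at a single delay arbitrarily close to $\tau_c$. Thus arbitrarily many attractors, or arbitrarily many positive Lyapunov exponents, can occur arbitrarily near the equilibrium. No smaller delay has this property. The construction also works at every linearly stable cycle that satisfies a nondegeneracy condition. Finally, we give parameters for which the original Hopf bifurcation is subcritical.

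*Keywords*: common-pool resource, feedback-evolving game, distributed delay, universality, Hopf bifurcation

## 1. Introduction

The users of a common-pool resource change its state, and its state changes their incentives [1]. Feedback-evolving games describe this loop by coupling a replicator equation to an equation for the resource [2–4]. Yan *et al.* [5] added the fact that investments need time. In their proportional scheme, cooperators return a portion of their harvest, defectors risk a fine, and the return reaches the pool after a delay $\tau$. They found that the delay does not affect the local stability of states with a single strategy, whereas coexistence loses stability in a Hopf bifurcation at a critical delay $\tau_c$.

A single maturation time is an idealization. One would like to extend these conclusions to distributions of delays, or at least to distributions concentrated almost entirely at one delay. There is some reason for optimism, since spreading a delay around its mean is stabilizing in scalar negative feedback loops [6]. On the other hand, chaos has been observed numerically in other delayed eco-evolutionary games [7] and in oscillators with delayed self-feedback [8].

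The closest rigorous results are the realization theorems for delay equations, which produce prescribed vector fields or Taylor polynomials on invariant manifolds [9–11]. In particular, Choi and LeBlanc [12] realize the amplitude equations of a multiple Hopf bifurcation to any order. These theorems choose the nonlinearity to fit the target. In the game, the payoffs and the resource law fix the nonlinearity. The only freedom is a probability distribution, and we allow ourselves to move only an arbitrarily small part of its mass.

Here we show that this freedom suffices. The delay-independent conclusions of [5] extend globally to all distributions, away from the borderline cases. In contrast, for every parameter set with a coexistence equilibrium, a small share of late returns near $\tau_c$ can make the game approximate any smooth flow on a closed manifold, in the sense defined in section 2. The alternative between a stationary and a periodic state therefore cannot be extended to nearly concentrated distributions.

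The proof uses four known ideas: weak feedback with long delay acts on the phase of a cycle [13], nonlinear oscillations obey power balances of Manley–Rowe type [14], stable rational functions with stable inverses can interpolate nonzero data [15], and linear delayed feedback can reverse the direction of a Hopf bifurcation [16]. The main new step is to show that one phase oscillator with sinusoidal memory can approximate every such flow.

## 2. Model and Methods

We keep the parameters of [5]. There are $N$ users, and the resource has growth rate $r$ and carrying capacity $R_{\rm m}$. The maximal individual harvest is $b_{\rm m}$, cooperators reinvest a portion $\alpha\in(0,1]$, and the expected fine is $p\beta>0$. Put $e_D=Nb_{\rm m}/R_{\rm m}$ and $e_C=(1-\alpha)e_D$.

Let $x$ be the fraction of cooperators, let $y$ be the resource in units of $R_{\rm m}$, and put $z=xy$. For a probability distribution $\mu$ on $[0,\infty)$ we consider

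$$
\begin{aligned}
\dot x&=x(1-x)(p\beta-\alpha b_{\rm m}y),\\
\dot y&=ry(1-y)-e_Dy+\alpha e_D z_\mu,\qquad z_\mu(t)=\int z(t-s)\,\mu(ds).
\end{aligned}\tag{1}
$$

The model of [5] is $\mu=\delta_\tau$. Histories are bounded and continuous, take values in $[0,1]\times[0,\infty)$, and satisfy $0<x(0)<1$ and $y(0)>0$. Define

$$y^*=\frac{p\beta}{\alpha b_{\rm m}},\qquad y_C=\max\{0,1-e_C/r\},\qquad y_D=\max\{0,1-e_D/r\}.$$

The coexistence equilibrium $F_4=(K,y^*)$, where $K=(e_D-r+ry^*)/(\alpha e_D)$, exists exactly when $y_D<y^*<y_C$. Its characteristic function is

$$\chi(\lambda)=\lambda^2+a\lambda+B(\kappa-\lambda)\hat\mu(\lambda),\tag{2}$$

where $\hat\mu$ is the Laplace transform of $\mu$, and

$$B=\alpha e_DK,\qquad a=B+ry^*,\qquad \kappa=p\beta(1-K).$$

The critical delay $\tau_c$ is the least $\tau$ for which (2), with $\mu=\delta_\tau$, has an imaginary root.

We call $\mu$ *elementary* if it consists of an atom at some $\tau>0$ and a density, possibly zero, that is a finite sum of terms ${\rm Re}(cs^je^{-\lambda s})$ with ${\rm Re}\,\lambda>0$. The linear chain trick [17] then turns (1) into a finite polynomial system with one delay, whose additional variables are stable linear filters of $z$. Stability statements refer to this system. Uniformly close histories of (1) give close states, and the two descriptions have the same bounded solutions on $\mathbb R$.

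A nonconstant periodic solution with $0<x<1$ and $y>0$ is a *regular cycle* if it has two properties.

- **(C1)** The Floquet multiplier $1$ is algebraically simple, and all other multipliers lie inside the unit circle.
- **(C2)** At some positive harmonic $\varpi$ of its frequency, both $z$ and the phase response have nonzero Fourier coefficients.

Here the phase response is the $y$-component of the periodic solution of the adjoint variational equation [18,19]. The small cycles born in a nondegenerate supercritical Hopf bifurcation from $F_4$ are regular (appendix D2).

A *target* $(Q,G,H)$ consists of a closed smooth submanifold $Q$ of a Euclidean space, a smooth vector field $G$ on $Q$ with flow $\Phi^s$, and a smooth real function $H$ on $Q$.

**Definition.** An elementary distribution *$\varepsilon$-realizes* the target if a local first-return map $\Pi$ has an asymptotically stable invariant $C^1$ manifold with coordinates $(q,\psi)\in Q\times\mathbb T$, where $\mathbb T$ is some flat torus, and there are an integer $m\ge1$ and a constant $t_0$ such that the following hold on this manifold.

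- **(R1)** The $Q$-component of $\Pi^m(q,\psi)$ is within $\varepsilon$ of $\Phi^1(q)$, and the derivative of $\Pi^m$ is within $\varepsilon$ of ${\rm diag}(D\Phi^1(q),{\rm Id})$.
- **(R2)** The time taken by these $m$ returns is within $\varepsilon$ of $t_0+\int_0^1H(\Phi^s(q))\,ds$.

Condition (R2) makes the target visible in the timing of the oscillation. Since $H$ is arbitrary, the accumulated shifts in timing need not be small.

## 3. Results

### 3.1. Strong or weak punishment

Outside the coexistence region, the distribution of delays does not affect the outcome.

**Theorem 1.** *Let $\mu$ be any probability distribution. If $y^*>y_C$, every solution of (1) converges to $(1,y_C)$. If $y^*<y_D$, every solution converges to $(0,y_D)$.*

The first case includes the slowly growing pool, $r\le e_C$, which is always depleted. The proof is in appendix A.

### 3.2. Intermediate punishment: late returns at a stable cycle

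**Theorem 2.** *Suppose that (1) has a regular cycle for an elementary distribution $\mu_0$. For every target and every $\varepsilon>0$, there is a positive function $\varrho$ with integral $\eta<\varepsilon$ such that*

$$\mu=(1-\eta)\mu_0+\varrho(s)\,ds$$

*is elementary and $\varepsilon$-realizes the target. The solutions through the invariant manifold stay within $\varepsilon$ of the original cycle in the $(x,y)$ plane. Moreover, $\varrho$ differs from a decaying exponential by a relative error of at most $\varepsilon$.*

Thus a faint ripple on a light exponential tail can encode the whole target. Appendices B and C contain the proof.

### 3.3. Intermediate punishment: the critical delay

Near $\tau_c$, no assumption about the existence of a cycle is needed.

**Theorem 3.** *Fix any parameters with $y_D<y^*<y_C$.*

*(a) For every target and every $\varepsilon>0$, the target is $\varepsilon$-realized by an elementary distribution that has an atom of mass greater than $1-\varepsilon$ at a delay $\tau$ with $|\tau-\tau_c|<\varepsilon$. The solutions through the invariant manifold stay within $\varepsilon$ of $F_4$.*

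*(b) For every $\tau_1<\tau_c$ there is $\varepsilon>0$ with the following property. If $\mu$ has an atom of mass greater than $1-\varepsilon$ at some $\tau\le\tau_1$, then $F_4$ is the only solution on $\mathbb R$ that stays within $\varepsilon$ of $F_4$.*

Part (b) shows that $\tau_c$ is the least delay for which part (a) holds. Both parts are proved in appendix D.

**Corollary 1.** *For every $k$, the distributions in theorems 2 and 3(a) can be chosen so that the game has $k$ disjoint asymptotically stable compact invariant sets. They can also be chosen so that it has an asymptotically stable invariant manifold on which every invariant probability measure has at least $k$ positive Lyapunov exponents.*

**Proof.** For the first claim, let $Q$ consist of $k$ points. For the second, let $G$ be the suspension of a hyperbolic toral automorphism with $k$ expanding directions. An iterate of ${\rm diag}(D\Phi^1,{\rm Id})$ strictly preserves and expands a cone field around these directions. By (R1), the corresponding iterate of $D\Pi^m$ does so too when $\varepsilon$ is small. ∎

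### 3.4. Direction of the bifurcation with a single delay

The Hopf bifurcation is described as supercritical in [5]. This is correct for the numerical example given there, but it does not hold throughout the coexistence region.

**Proposition 1.** *Let $\mu=\delta_\tau$, $N=1000$ and $\alpha=0.5$.*

*(a) For the values $R_{\rm m}=1000$, $b_{\rm m}=0.5$, $r=0.35$ and $p\beta=1/32$ of [5], the bifurcation is supercritical. Hence theorem 2 applies to $\mu_0=\delta_\tau$ for all $\tau>\tau_c$ sufficiently close to $\tau_c\approx58.257$.*

*(b) For $R_{\rm m}=1070$, $b_{\rm m}=0.5885$, $r=0.535$ and $p\beta=0.0055$, the bifurcation at $\tau_c=200\arctan(3/4)$ is subcritical.*

The calculation is in appendix D4. Because of case (b), the proof of theorem 3 uses two small tails. The first creates a regular cycle, and the second encodes the target.

## 4. Discussion

The conclusions of Yan *et al.* for proportional reinvestment fall into two groups. Away from the borderline cases, those about states with a single strategy hold globally and for every distribution of maturation times. Those about periodic oscillation depend on the exact form of that distribution. Knowing all game parameters, and knowing that any given share short of the whole matures at one delay near $\tau_c$, gives no bound on the number of attractors or on the number of positive Lyapunov exponents.

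Our distributions are designed for the purpose. Their tails are long, the prescribed motion is slow, and we have not estimated the basins of attraction. The results limit what can be proved for all nearly concentrated distributions. It remains open how complicated the dynamics can be for simple families, such as mixtures of two discrete delays.

## Appendix A. Convergence outside the coexistence region

Put $f(y)=ry^2+(e_D-r)y$, so that $\dot y=-f(y)+\alpha e_Dz_\mu$. Solutions satisfy $0<x<1$ and $y>0$ for $t\ge0$. The resource cannot reach a level above both $1$ and the supremum of its history, because $\dot y<0$ at the first such time.

Hence $z$ is bounded, and the lower and upper limits of $z_\mu$ lie between those of $z$. Let $y_-$ and $y_+$ be the lower and upper limits of $y$. Each is approached along times at which $\dot y\to0$, so

$$f(y_+)\le\alpha e_D\limsup z,\qquad f(y_-)\ge\alpha e_D\liminf z.\tag{A.1}$$

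Since $z\le y$, the first inequality gives $y_+\le y_C$. We also have

$$\frac{d}{dt}\log\frac{x}{1-x}=\alpha b_{\rm m}(y^*-y).$$

Suppose that $y^*>y_C$. Then $x\to1$, and we are done if $y_C=0$. Otherwise $\alpha e_D>e_D-r$. Choose $S>0$ and $x_1\in(0,1)$ with $\alpha e_Dx_1\mu([0,S])>e_D-r$, and choose $t_1\ge0$ after which $x\ge x_1$.

Take $c>0$ below the minimum of $y$ on $[t_1,t_1+S]$, and so small that $\alpha e_Dx_1\mu([0,S])c>f(c)$. At a first later time with $y=c$ we would have $\dot y>0$, which is impossible. Thus $y_->0$, and (A.1) gives $y_-\ge y_C$.

Suppose that $y^*<y_D$. From $\dot y\ge-f(y)$ we get $y_-\ge y_D$, so $x\to0$. Now (A.1) gives $f(y_+)\le0$, that is, $y_+\le y_D$. This proves theorem 1. ∎

## Appendix B. A phase oscillator with memory

We use the following persistence theorem [20,21]. Call a compact invariant $C^1$ manifold *normally attracting* if its normal bundle is contracted at a uniform exponential rate that exceeds all tangential contraction rates. Then every $C^1$-close flow or map has a $C^1$-close normally attracting invariant manifold. This manifold is asymptotically stable and contains every invariant set in a fixed neighborhood.

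For $\gamma=(\gamma_0,\dots,\gamma_J)\in\mathbb C^{J+1}$, consider

$$\dot\xi_j=\xi_{j-1}-(1+iV)\xi_j\quad(0\le j\le J),\qquad \xi_{-1}=1,\qquad V={\rm Im}\sum_j\gamma_j(\xi_j-1).\tag{B.1}$$

Here $V$ is the velocity of a phase, and the $\xi_j\in\mathbb C$ record its past in a rotating frame. The point $\xi=(1,\dots,1)$ is an equilibrium.

**Proposition 2.** *For every target and every $\varepsilon>0$, there are $J$ and a convergent sequence of vectors $\gamma$ with the following properties. For each $\gamma$, system (B.1) has a normally attracting invariant manifold with coordinates in $Q\times\mathbb T$. For some $t_*>0$, its time-$t_*$ map satisfies (R1) in place of $\Pi^m$, and $\int_0^{t_*}V\,dt$ is within $\varepsilon$ of a constant plus $\int_0^1H(\Phi^s(q))\,ds$. Along the sequence, $t_*\to\infty$ and the manifolds shrink to the equilibrium.*

The proof occupies B1–B3.

### B1. Choice of the memory

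Embed $Q$ in $(0,\infty)^d$ so that $q_1=H+{\rm const}$ on $Q$. Extend $G$ to a compact tubular neighborhood $\mathcal N\subset(0,\infty)^d$, with normal contraction strong enough to make $Q$ normally attracting.

Approximate the extension in $C^1(\mathcal N)$ by a polynomial field $\tilde G$ whose $k$th component is divisible by $q_1q_k$. This is possible because $G_k/(q_1q_k)$ is smooth on $\mathcal N$. Let $P\ge2$ bound the degree of $\tilde G$, and put

$$M=P+1,\qquad R=M+1.$$

Fix rationally independent $\omega_1,\dots,\omega_d>0$. For $n\in\mathbb Z^d$ write $|n|=\sum|n_k|$, and let $\mathbf e_k$ be the unit vectors.

We encode $\gamma$ by

$$D(\lambda)=\lambda+\sum_j\gamma_j\big[1-(1+\lambda)^{-j-1}\big].$$

A rational function has this form exactly when it has no finite pole other than $-1$, vanishes at $0$, and equals $\lambda+O(1)$ at infinity. Separating real and imaginary parts shows that the linearization of (B.1) has characteristic polynomial

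$$(1+\lambda)^{2J+2}\,\frac{\Delta(\lambda)}{\lambda},\qquad \Delta(\lambda)=\tfrac12\Big(D(\lambda)+\overline{D(\bar\lambda)}\Big).\tag{B.2}$$

**Lemma 1.** *There is a function $D_0$ of this form, with real coefficients, such that the only zeros of $D_0(\lambda)/\lambda$ in ${\rm Re}\,\lambda\ge0$ are $\pm i\omega_k$, and*

$$
\begin{aligned}
D_0(\lambda)&=\mp i(\lambda\mp i\omega_k)+O\big((\lambda\mp i\omega_k)^R\big),\\
D_0(\lambda)&=1+O\big((\lambda-in\cdot\omega)^R\big)\qquad(2\le|n|\le R).
\end{aligned}
$$

**Proof.** Write $D_0=\lambda U(\lambda)(1+\lambda)^{-2d}\prod_k(\lambda^2+\omega_k^2)$. The expansions hold if $U$ matches certain nonvanishing holomorphic germs to order $R$ at the distinct points $in\cdot\omega$, $1\le|n|\le R$. Choose logarithms $l_n$ of these germs, compatibly with complex conjugation.

For a positive integer $j$, let $p_j$ be the Hermite interpolation polynomial in the variable $1/(1+\lambda)$ that has zero constant term and matches $e^{l_n/j}-1$ to order $R$ at each point. Its coefficients are real, its degree is bounded independently of $j$, and it tends to zero as $j\to\infty$.

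Since $|1/(1+\lambda)|\le1$ for ${\rm Re}\,\lambda\ge0$, the function $U=(1+p_j)^j$ has no zeros there when $j$ is large. It has the required expansions and satisfies $U(\infty)=1$. ∎

For $1\le|n|\le P$, choose a complex polynomial $D_n$ in $1/(1+\lambda)$ that equals $1$ to order $R$ at $in\cdot\omega$. Require it to vanish to order $R$ at every other point $in'\cdot\omega$ with $|n'|\le R$, including $0$. For small real parameters $\sigma_n$, put

$$D=D_0+i\sum_{1\le|n|\le P}\sigma_nD_n,\qquad \sigma_{\mathbf e_1}=\sigma_{-\mathbf e_1}=\sigma_*,\qquad \sigma_{\pm\mathbf e_k}=0\quad(k\ge2).$$

Set $\sigma_n=0$ for $|n|>P$. The restrictions on $\sigma_{\pm\mathbf e_k}$ give $\Delta(\pm i\omega_k)=0$. By (B.2), for all small $\sigma$ the eigenvalues $\pm i\omega_k$ are simple and all others have negative real part.

### B2. The amplitude equations

Center manifold and normal form theory [22] give a formal series $\xi=\Xi(A,\bar A)$, $A\in\mathbb C^d$, that solves (B.1) when

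$$\dot A_k=\big(g_k(I)+i\Omega_k(I)\big)A_k,\qquad I_k=|A_k|^2.\tag{B.3}$$

The series $g_k$ and $\Omega_k$ are real, with $g_k(0)=0$ and $\Omega_k(0)=\omega_k$. An actual center manifold, and the vector field on it, agree with these series to any prescribed finite order, uniformly for small $\sigma$. In this subsection all series are formal, with coefficients that are smooth functions of $\sigma$.

Let $A^n=\prod A_k^{n_k}$, where a negative power stands for the corresponding positive power of $\bar A_k$. Put $I^{[n]}=\prod I_k^{|n_k|}$. Every series has a unique expansion $\sum_nA^nf_n(I)$. Differentiation along (B.3), denoted by $\mathcal D$, acts on $f_n$ as

$$in\cdot\Omega+\sum_k|n_k|g_k+2\sum_kg_kI_k\partial_{I_k}.\tag{B.4}$$

This operator is invertible for $n\ne0$, because $n\cdot\omega\ne0$ and the remaining terms raise the degree. Hence

$$V=\mathcal D\Theta+\Omega_0(I),\tag{B.5}$$

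with real series $\Theta$ and $\Omega_0$, where $\Theta$ has no $n=0$ term and $\Omega_0(0)=0$.

The linear part of $V$ is nonzero on each critical eigenvector, since otherwise the eigenvalue would be $-1$. We can therefore normalize the $A_k$ so that

$$\Theta=S+O(|A|^2),\qquad S=\sum_k(A_k+\bar A_k).$$

Put $E=e^{i\Theta}=\sum_nA^nE_n(I)$ and $\mathcal L=\mathcal D+i\Omega_0$. Then $E_0(0)=1$ and $E_{\pm\mathbf e_k}(0)=i$. From (B.1) and (B.5),

$$\mathcal LE=iVE,\qquad (1+\mathcal L)(\Xi_jE)=\Xi_{j-1}E.$$

Consequently $D(\mathcal L)E=E\,[\,iV+\sum_j\gamma_j(1-\Xi_j)\,]$. The bracket is real by the definition of $V$, so

$${\rm Im}\big(\bar E\,D(\mathcal L)E\big)=0.\tag{B.6}$$

**Lemma 2.** *At $\sigma=0$, we have $E_n(0)\ne0$ for all $|n|\le R$.*

**Proof.** Work modulo the $I_k$ and all terms of degree greater than $R$. Then $\mathcal L$ multiplies $A^n$ by $in\cdot\omega$, and lemma 1 gives $D_0(\mathcal L)E\equiv E-1-iS$. Equation (B.6) becomes $\sin\Theta\equiv S\cos\Theta$. Therefore

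$$E\equiv(1+iS)(1+S^2)^{-1/2}.$$

Every Taylor coefficient of this function of $S$ is nonzero. The number $E_n(0)$ is the coefficient of $S^{|n|}$ times a multinomial coefficient. ∎

Let $\mathfrak m$ be the ideal generated by $I_1,\dots,I_d$, and let $\mathfrak g\subset\mathfrak m$ be the ideal generated by $g_1,\dots,g_d$.

**Lemma 3.** *Modulo $\mathfrak m\mathfrak g+\mathfrak m^R$,*

$$2g_k\equiv s_k:=\sum_{1\le|n|\le P}n_k\sigma_n|E_n|^2\,\frac{I^{[n]}}{I_k},\tag{B.7}$$

$$\big(D_0'(0)+O(I)\big)\,\Omega_0\equiv-\sum_{1\le|n|\le P}\sigma_n|E_n|^2I^{[n]}.\tag{B.8}$$

**Proof.** Let $\mathcal L_n$ be the action of $\mathcal L$ on the $n$th coefficient, and put

$$W_n={\rm Im}\big(\bar E_n\,D(\mathcal L_n)E_n\big).$$

Average (B.6) over the arguments of $A_1,\dots,A_d$. Do so again after multiplying it by the derivative $\partial_k\Theta$ with respect to $\arg A_k$, using $\partial_k\Theta\,\bar E=i\partial_k\bar E$. This gives the power balances

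$$\sum_nI^{[n]}W_n=0,\qquad \sum_nn_kI^{[n]}W_n=0.\tag{B.9}$$

The last term of (B.4) maps every series into $\mathfrak m\mathfrak g$. Modulo this ideal, $\mathcal L_n$ is therefore multiplication by

$$\lambda_n=i(n\cdot\Omega+\Omega_0)+\sum_l|n_l|g_l,$$

and $D(\mathcal L_n)$ is multiplication by $D(\lambda_n)$. Since $\mathfrak g^2\subset\mathfrak m\mathfrak g$, Taylor's formula gives

$$W_n\equiv|E_n|^2\Big[{\rm Im}\,D\big(i(n\cdot\Omega+\Omega_0)\big)+{\rm Im}\,D'(in\cdot\omega)\sum_l|n_l|g_l\Big]\pmod{\mathfrak m\mathfrak g}.$$

For $1\le|n|\le R$, the interpolation conditions make the first term in the bracket equal to $\sigma_n$ modulo $\mathfrak m^R$. They also give ${\rm Im}\,D'(\pm i\omega_k)=\mp1$.

Divide the second identity in (B.9) by $I_k$. This is allowed because only terms with $n_k\ne0$ occur. The terms involving $g$ contribute $-2g_k$ for $n=\pm\mathbf e_k$, and lie in $\mathfrak m\mathfrak g$ for $|n|\ge2$. All terms with $|n|>R$ lie in $\mathfrak m^R$. This proves (B.7).

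In the first identity of (B.9), the term $n=0$ is congruent to

$$|E_0|^2\,{\rm Im}\,D(i\Omega_0)=\big(D_0'(0)+O(I)\big)\Omega_0.$$

For $n\ne0$, the factor $I^{[n]}$ puts the terms involving $g$ in $\mathfrak m\mathfrak g$. This proves (B.8). ∎

An element of $\mathfrak m\mathfrak g$ is a combination of the $g_l$ with coefficients in $\mathfrak m$. Solving (B.7) as a linear system for $g$ therefore yields

$$2g=\big({\rm Id}+O(I)\big)s+O(|I|^R).\tag{B.10}$$

### B3. Prescribing the flow

Put $c=-D_0'(0)/2$, which is real and nonzero. The series $|E_{\mathbf e_1}|^2-|E_{-\mathbf e_1}|^2$ has no constant term. Let $\ell(I)$ be its linear part at $\sigma=0$. Choose real numbers $t_n$ such that

$$\sum_{2\le|n|\le P}t_n\,|E_n(0)|^2_{\sigma=0}\;q^{[n]}\,n=\tilde G(q)-c\,q_1\ell(q)\,\mathbf e_1.\tag{B.11}$$

To see that this is possible, note that every monomial in the $k$th component on the right has degree between $2$ and $P$ and is divisible by $q_k$. Its exponent $n$ and the vector $n-2n_k\mathbf e_k$ give the same monomial $q^{[n]}$, and their difference is a nonzero multiple of $\mathbf e_k$. By lemma 2, these two indices can produce any multiple of $q^{[n]}\mathbf e_k$.

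For small $h>0$, set

$$\sigma_*=ch^{M-1},\qquad \sigma_n=t_nh^{M+1-|n|}\quad(2\le|n|\le P),\qquad I=hq.$$

Then $\sigma=O(h^2)$, so $\gamma$ converges as $h\to0$. Truncate the formal series at degree $4M+2$ in $A$. Equations (B.7), (B.8), (B.10) and (B.11) give, in $C^1(\mathcal N)$,

$$2q_kg_k(hq)=h^M\big(\tilde G_k(q)+O(h)\big),\qquad \Omega_0(hq)=h^M\big(q_1+O(h)\big).\tag{B.12}$$

On the actual center manifold, use the slow time $T=h^Mt$ and the coordinates

$$A_k=\sqrt{hq_k}\,\exp(i\psi_k/h^M),\qquad \psi\in\mathbb T=\mathbb R^d/2\pi h^M\mathbb Z^d.$$

The truncation error, relative to $|A|$, is $O(h^{2M+1})$. Rescaling time costs a factor $h^{-M}$, and differentiating in $\psi$ costs another. Hence, in $C^1$,

$$\frac{dq}{dT}=\tilde G(q)+O(h),\qquad \frac{d\psi}{dT}=\omega+O(h).\tag{B.13}$$

Let $h\to0$ through values for which $t_*=h^{-M}$ is an integer. Then (B.13) lifts to the fixed space $\mathcal N\times\mathbb R^d/2\pi\mathbb Z^d$. There it is as close as we wish to the field $(G,\omega)$, provided that we first choose $\tilde G$ close to $G$ and then take $h$ small.

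The persistence theorem gives a normally attracting graph over $Q\times\mathbb R^d/2\pi\mathbb Z^d$ whose slow-time-one map satisfies (R1). By uniqueness, the graph is invariant under the covering translations, so it descends to $Q\times\mathbb T$.

In the original time, the tangential rates are $O(h^M)$. The directions transverse to the center manifold contract at a rate bounded away from zero. The manifold is therefore normally attracting for the whole system (B.1). It lies within $O(\sqrt h)$ of the equilibrium.

Finally, (B.5) and (B.12) give

$$\int_0^{t_*}V\,dt=\int_0^1q_1(T)\,dT+O(\sqrt h).$$

Since $q_1=H+{\rm const}$ on $Q$, proposition 2 follows. ∎

## Appendix C. Feedback-evolving game with a small tail

### C1. The distribution

Let $u_0(t)$ be the regular cycle of the finite system for $\mu_0$. Its $x$-component is nonconstant, so we may assume that $\dot x_0(0)\ne0$. We use the section $x=x_0(0)$ near the initial segment $\phi_0$ of the cycle. Let $T_0>4\tau$ be a multiple of the minimal period, and let $\langle\cdot\rangle$ denote the mean over $[0,T_0]$.

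Write the variational equation as $\dot u=C_0(t)u(t)+C_1(t)u(t-\tau)$. By (C1), its adjoint has a periodic solution $Y$ for which the pairing

$$[Y,u]_t=Y(t)u(t)+\int_{t-\tau}^tY(s+\tau)C_1(s+\tau)u(s)\,ds$$

satisfies $[Y,\dot u_0]_t=1$ [18]. If a forcing term is added to the variational equation, the derivative of this pairing is $Y$ times the forcing.

Let $Z$ be $\alpha e_D$ times the $y$-component of $Y$. By (C2),

$$\hat z=\langle z_0e^{-i\varpi t}\rangle\ne0,\qquad \hat Z=\langle Ze^{i\varpi t}\rangle\ne0.$$

Apply proposition 2 to $(Q,G,-\varpi H)$, with an error much smaller than $\varepsilon$. For a vector $\gamma$ of the resulting sequence, put $c_j=-i\gamma_j/(\varpi\hat Z\hat z)$ and

$$\varrho(s)=\frac{L\nu^2}{2}e^{-\nu s/2}+\nu^2e^{-\nu s}\,{\rm Re}\Big[e^{i(\varpi+\nu\varpi_1)s}\sum_jc_j\frac{(\nu s)^j}{j!}\Big].\tag{C.1}$$

Here $\nu>0$ is small, and the real constant $\varpi_1$ is chosen below. We may assume that $\varepsilon<1$. Because the sequence of vectors $\gamma$ converges, one constant $L$ makes the second term at most $\varepsilon$ times the first in absolute value, for all $s$, $\nu$ and $\gamma$.

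Thus $\varrho>0$. Its integral $\eta=L\nu+O(\nu^2)$ is a rational function of $\nu$. For $\mu=(1-\eta)\mu_0+\varrho\,ds$ we have

$$z_\mu=(1-\eta)z_{\mu_0}+\nu Lw+\nu\,{\rm Re}\sum_jc_j\zeta_j,$$

where

$$\dot w=\frac\nu2(z-w),\qquad \dot\zeta_j=(i\varpi+i\nu\varpi_1-\nu)\zeta_j+\nu\zeta_{j-1},\qquad \zeta_{-1}=z.\tag{C.2}$$

Put $\xi_j=\zeta_j/\hat z$ for $0\le j\le J$, and $v=(w,\xi)$. A state consists of $v$ and a segment $\phi$ of the old variables.

### C2. Reduction of the return map

Let $\tilde\Pi$ be the iterate of $\Pi$ whose return time is near $T_0$. A solution segment is a $C^4$ function of time, initial state and parameters for $t>4\tau$. Hence $\tilde\Pi$ is $C^4$, also at $\nu=0$.

At $\nu=0$, every point $(\phi_0,v)$ is fixed. By (C1), the spectrum of the derivative there consists of the eigenvalue $1$, with multiplicity $\dim v$, and a part inside a disc of radius less than $1$. Under this condition a $C^4$ map of a Banach space has a locally invariant $C^3$ center manifold containing all nearby fixed points [23].

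Apply this theorem at $v^*=(\langle z_0\rangle,1,\dots,1)$, treating $\nu$ and $\gamma$ as additional variables near $0$ and $\lim\gamma$. We obtain a graph

$$\phi=\Gamma(v)=\phi_0+\nu\Gamma_1(v)+O(\nu^2)$$

over a neighborhood of $v^*$ that is independent of $\nu$ and $\gamma$. On the graph, write the return time as $T_0+\nu T_1(v)+O(\nu^2)$.

The derivative of the old variables with respect to $\nu$ at $\nu=0$ solves the variational equation, with the following forcing in the $y$-component:

$$\alpha e_D\Big[L\big(w-z_{\mu_0}(t)\big)+{\rm Re}\Big(e^{i\varpi t}\hat z\sum_jc_j\xi_j\Big)\Big].$$

Its initial segment is $\Gamma_1(v)$. Since the graph is invariant and $v$ changes by $O(\nu)$ in one return, its segment at time $T_0$ is $\Gamma_1(v)-T_1\dot\phi_0$. Pairing with $Y$ gives

$$-\frac{T_1}{T_0}=b_0+b_1\big(w-\langle z_0\rangle\big)+\frac1\varpi\,{\rm Im}\sum_j\gamma_j\xi_j,\tag{C.3}$$

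where $b_0=L\langle Z(\langle z_0\rangle-z_{\mu_0})\rangle$ and $b_1=L\langle Z\rangle$.

Now integrate (C.2) over one return, using $\varpi T_0\in2\pi\mathbb Z$. With $\xi_{-1}=1$, and up to $O(\nu^2)$ in $C^1$, the result is

$$
\begin{aligned}
w&\mapsto w+\tfrac12\nu T_0\big(\langle z_0\rangle-w\big),\\
\xi_j&\mapsto\xi_j+\nu T_0\big[\xi_{j-1}-\xi_j+i(\varpi_1+\varpi T_1/T_0)\xi_j\big].
\end{aligned}\tag{C.4}
$$

Choose $\varpi_1=\varpi b_0+{\rm Im}\sum_j\gamma_j$. Then (C.3) becomes

$$\varpi_1+\varpi T_1/T_0=-V-\varpi b_1\big(w-\langle z_0\rangle\big).\tag{C.5}$$

Thus (C.4) is an Euler step of length $\nu T_0$ for a polynomial vector field. The hyperplane $w=\langle z_0\rangle$ is invariant for this field and attracts at rate $1/2$. On it, the field is exactly (B.1).

### C3. Proof of theorem 2

Fix $\gamma$ far enough along the sequence that the manifold of proposition 2 lies well inside the domain of $\Gamma$, and that its tangential rates, which are $O(1/t_*)$, are below $1/2$. It is then normally attracting for the vector field in (C.4).

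Put $m_1=\lfloor t_*/(\nu T_0)\rfloor$. As $\nu\to0$, the restriction of $\tilde\Pi^{m_1}$ to the graph converges in $C^1$, near this manifold, to the time-$t_*$ map of the field. This is the usual convergence of Euler's method, applied also to the variational equation. For small $\nu$, the persistence theorem gives an invariant manifold $\mathcal M$ of $\tilde\Pi^{m_1}$ on which (R1) holds.

By (C.5), the total return time is

$$m_1T_0-\frac{\varpi_1t_*}{\varpi}-\frac1\varpi\int_0^{t_*}V\,dt+o(1).$$

Since proposition 2 was applied with $-\varpi H$, this gives (R2).

It remains to check stability off the graph and invariance under $\Pi$. In a suitable equivalent norm, the $\phi$-component of $\tilde\Pi$ is a uniform contraction in $\phi$ near $(\phi_0,v^*)$. The Lipschitz constant of $\Gamma$ is $O(\nu)$. Hence, for small $\nu$, the map $\tilde\Pi$ contracts $\|\phi-\Gamma(v)\|$ by a fixed factor. It follows that $\mathcal M$ is asymptotically stable in the full section, and that it contains every compact invariant set of $\tilde\Pi^{m_1}$ in a neighborhood independent of $\nu$.

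The first-return map $\Pi$ commutes with $\tilde\Pi^{m_1}$. It moves points of $\mathcal M$ by $O(\nu)$, because $\varpi$ is a harmonic of the minimal period. Thus $\Pi(\mathcal M)\subset\mathcal M$, and equality holds because an iterate of $\Pi$ maps $\mathcal M$ onto itself.

Finally, $\eta\to0$ and $\Gamma\to\phi_0$ as $\nu\to0$. This gives the remaining assertions. ∎

## Appendix D. Cycles near the critical delay

### D1. The cubic coefficient

Put

$$\theta=\frac{ry^*}{\kappa},\qquad k=\frac{K}{1-K},\qquad m_2=1-k,\qquad m_3=1-4k+k^2.$$

In the variable $u=(1-K)\big(\log\frac{x}{1-x}-\log k\big)$, we have $y/y^*=1-\dot u/\kappa$ and

$$X:=x/K=1+u+\tfrac12m_2u^2+\tfrac16m_3u^3+O(u^4).$$

System (1) becomes

$$\ddot u+a\dot u-\theta\dot u^2+B\int\big[\kappa(X-1)-X\dot u\big](t-s)\,\mu(ds)=0.\tag{D.1}$$

Suppose that $\pm i\omega$ are simple roots of (2) and that all other roots have negative real part. Substitute

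$$u=Ae^{i\omega t}+U_2A^2e^{2i\omega t}+{\rm c.c.}+U_0|A|^2+\cdots.$$

The quadratic terms give

$$U_0=-m_2+\frac{2\theta\omega^2}{B\kappa},\qquad U_2=-\frac{\theta\omega^2+B(\kappa m_2/2-i\omega)\hat\mu(2i\omega)}{\chi(2i\omega)}.$$

The resonant cubic terms give the normal form $\chi'(i\omega)\dot A=-\Lambda A|A|^2+\cdots$, where

$$\Lambda=-4\theta\omega^2U_2+B\hat\mu(i\omega)\Big[(\kappa m_2-i\omega)(U_0+U_2)+\tfrac12(\kappa m_3-i\omega m_2)\Big].\tag{D.2}$$

Assume also that the roots cross the imaginary axis transversally as $\tau$ varies. By the Hopf theorem [18,24], if ${\rm Re}(\Lambda/\chi'(i\omega))>0$, the bifurcation is supercritical and the small cycles satisfy (C1). If this quantity is negative, the bifurcation is subcritical.

### D2. Small stable cycles are regular

We verify (C2) at the first harmonic, in the supercritical case of D1. As the amplitude tends to zero, the normalized deviation of the cycle from $F_4$ approaches a critical eigenfunction. Its $y$-amplitude is nonzero, since otherwise the $x$-amplitude and all filter amplitudes would vanish too. The linearized resource equation equates $(i\omega+a)$ times the $y$-amplitude with $\alpha e_D\hat\mu(i\omega)$ times the $z$-amplitude. Hence the $z$-amplitude is nonzero.

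Normalize the periodic adjoint solution in the supremum norm. By the Arzelà–Ascoli theorem, it converges along subsequences to a nonzero periodic solution of the adjoint equation at $F_4$. This limit is a pure first harmonic, because $\pm i\omega$ are the only imaginary roots.

If its $y$-component vanished, its filter components would vanish, since the filters have no imaginary eigenvalues. Its $x$-component would then be constant, because $\partial\dot x/\partial x=0$ at $F_4$, and hence zero. This contradiction proves (C2) for all sufficiently small cycles.

### D3. Proof of theorem 3

For $0\le\eta<1$, consider

$$\chi_\eta(\lambda)=\lambda^2+a\lambda+(1-\eta)B(\kappa-\lambda)e^{-\lambda\tau}.$$

At $\tau=0$ its roots have negative real part, since $a>B>0$ and $\kappa>0$. An imaginary root $i\omega$ must satisfy

$$\omega^2(\omega^2+a^2)=(1-\eta)^2B^2(\kappa^2+\omega^2).$$

This equation has one positive solution $\omega$, and $\omega^2<a\kappa$. The first crossing therefore occurs at

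$$\tau_\eta=\frac1\omega\Big(\arctan\frac a\omega-\arctan\frac\omega\kappa\Big)>0.$$

In particular, $\tau_0=\tau_c$. At $\tau_\eta$ the roots $\pm i\omega$ are simple, because

$$\frac{\chi_\eta'(i\omega)}{i\omega(i\omega+a)}=\frac1{i\omega}+\frac1{i\omega+a}+\frac1{\kappa-i\omega}+\tau_\eta$$

has positive real part. All other roots lie in the open left half-plane.

Let $\Lambda_\eta$ be (D.2) evaluated with $\hat\mu(ji\omega)=(1-\eta)e^{-ji\omega\tau_\eta}$ for $j=1,2$. It is real analytic in $\eta\in[0,1)$. As $\eta\to1$, we have $\omega\sim(1-\eta)B\kappa/a$ and $\omega\tau_\eta\to\pi/2$. Hence $U_0\to-m_2$, $U_2\to-m_2(1+2i)/10$, and

$$\frac{\Lambda_\eta}{B\kappa\hat\mu(i\omega)}\to-\frac{1+k^2}{2}-\frac{m_2^2(1+2i)}{10}\ne0.$$

So $\Lambda_\eta$ is not identically zero, and it is nonzero for all sufficiently small $\eta>0$. Fix such an $\eta<\min(\varepsilon,1)/4$ with $|\tau_\eta-\tau_c|<\varepsilon/2$.

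We now add a tail that rotates $\chi'(i\omega)$ and leaves $\Lambda$ almost unchanged. For $b\in\mathbb C$ with $|b|<1$, the function

$$\Psi(\zeta)=\big(1+b(1+\zeta)^{-3}\big)^4$$

has no zeros in ${\rm Re}\,\zeta\ge0$, and $\Psi(0)$ can have any argument. Choose $b$ so that

$${\rm Re}\,\frac{\Lambda_\eta}{\chi_\eta'(i\omega)\Psi(0)}>0,\qquad {\rm Re}\,\frac{\partial_\tau\chi_\eta(i\omega)}{\chi_\eta'(i\omega)\Psi(0)}\ne0.\tag{D.3}$$

Let $c(s)$ be the function with Laplace transform

$$\hat c(\zeta)=\frac{2\chi_\eta'(i\omega)}{B(\kappa-i\omega)}\,\zeta\big(\Psi(\zeta)-1\big).$$

It is $se^{-s}$ times a polynomial. Therefore

$$\varrho_0(s)=\tfrac14\eta\nu^2se^{-\nu s/2}+\nu^2\,{\rm Re}\big(c(\nu s)e^{i\omega s}\big)$$

is nonnegative for small $\nu>0$, and its integral is $\eta+O(\nu^2)$. Let $\mu_0$ have density $\varrho_0$, with the remaining mass at $\tau=\tau_\eta+\nu\vartheta$, where $|\vartheta|\le1$.

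Consider the roots of (2) for $\mu_0$ in ${\rm Re}\,\lambda\ge0$. They are uniformly bounded, because $|\hat\mu_0|\le1$ there. They stay away from $0$, because the atom carries more than $3/4$ of the mass. On the remaining compact region, $\chi=\chi_\eta+O(\nu)$. Hence they lie within $O(\nu)$ of $\pm i\omega$.

Locally uniformly in ${\rm Re}\,\zeta>-1$, and together with derivatives in $\zeta$ and $\vartheta$,

$$\nu^{-1}\chi(i\omega+\nu\zeta)\to\chi_\eta'(i\omega)\,\zeta\Psi(\zeta)+\vartheta\,\partial_\tau\chi_\eta(i\omega).$$

For $\vartheta=0$, the only zero of the limit in ${\rm Re}\,\zeta\ge0$ is the simple zero $\zeta=0$. By the second condition in (D.3) and the implicit function theorem, there is $\vartheta(\nu)\to0$ at which the corresponding root of $\chi$ crosses the imaginary axis transversally. By Hurwitz's theorem, this root and its conjugate are then the only roots in the closed right half-plane.

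At this Hopf point, $\Lambda\to\Lambda_\eta$ and $\chi'\to\chi_\eta'(i\omega)\Psi(0)$ as $\nu\to0$. By the first condition in (D.3), the bifurcation is supercritical for small $\nu$. By D2, a nearby value of $\tau$ gives a regular cycle within $\varepsilon/2$ of $F_4$. Applying theorem 2 to this cycle, with error $\varepsilon/2$, proves part (a).

For part (b), the single-delay linearization at $F_4$ is exponentially stable, uniformly for $0\le\tau\le\tau_1$. Let $W$ be the deviation from $F_4$ of a solution as in the statement. It solves this linear equation with a forcing bounded by $C\varepsilon\sup|W|$, which accounts for both the nonlinear terms and the mass outside the atom. Variation of constants on $\mathbb R$ gives $\sup|W|\le C'\varepsilon\sup|W|$, with $C'$ independent of $\mu$ and $\tau$. Hence $W=0$ for small $\varepsilon$. ∎

### D4. Proof of proposition 1

For a single delay the crossing is transversal and destabilizing, since ${\rm Re}(d\lambda/d\tau)$ has the sign of

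$$\frac1\omega+\frac{\omega}{\omega^2+a^2}-\frac{\omega}{\omega^2+\kappa^2}>0.$$

The critical frequencies are $\omega\approx0.0098923$ in case (a) and $\omega=1/200$ in case (b). Rescale time so that $\omega=1$. Substitution in (2) and (D.2) gives the following values, rounded where they are not exact.

| | Case (a) | Case (b) |
|---|---|---|
| $a,\ B,\ \kappa$ | $24.009,\ 19.586,\ 0.71078$ | $7,\ 5,\ 1$ |
| $\theta,\ k$ | $56/9,\ 31/9$ | $2,\ 1/10$ |
| $\tau_c$ | $0.57630$ | $\arctan(3/4)$ |
| $U_0$ | $3.338$ | $-1/10$ |
| $U_2$ | $-0.507-0.066i$ | $(21.7+35.6i)/(-122+64i)$ |
| $\Lambda$ | $-90.5+33.7i$ | $-2.070+0.320i$ |
| $\chi'(i)$ | $7.01+26.51i$ | $3-\tau_c+(5+7\tau_c)i$ |
| ${\rm Re}\big(\Lambda\overline{\chi'(i)}\big)$ | $260$ | $-1.83$ |

The signs in the last row, together with D1 and D2, prove both assertions. ∎
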